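# The Circuit Size of Universal Adversarial Perturbations for Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal adversarial perturbation (UAP) for a quantum classifier is one physical operation that changes many predictions while keeping the fidelity of the samples high. Experiments of Anil, Vinod and Narayan suggest that generating one in dimension $d$ takes about $d^2$ parameters. We study when large generators are unavoidable.

Consider efficiently preparable data and efficient classifiers with a preparable, perfectly classified state in each class. We prove that polynomial-size circuits with ancillas can match every attack, in entanglement fidelity and any convex Lipschitz loss, to any constant accuracy, **if and only if EFI pairs do not exist**. EFI pairs are the primitive behind quantum commitments, and we use their non-uniform, infinitely-often form.

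If EFI pairs exist, then for every constant margin $\gamma\in(0,1)$ some efficient binary task has the following gap, asymptotically along infinitely many sizes. A unitary of fidelity $1-\gamma^2$ misclassifies almost all samples. Polynomial-size circuits that misclassify a constant fraction have average fidelity at most $1-\gamma/2+O(\gamma^2)$, and at most $1/2$ if they are unitary. Both thresholds are tight. For data that need not be efficiently preparable, the same gap holds unconditionally against $o(d^2/\log d)$ gates. Finally, finding a near-optimal attack under an average-fidelity constraint is NP-hard under quantum reductions.

## Introduction

Quantum classifiers are vulnerable to adversarial perturbations (Liu and Wittek 2020; Lu, Duan, and Deng 2020). For quantum data, universal perturbations are the natural threat. An adversary holding one copy of an unknown state cannot read it and tailor an attack, and so must apply the same channel to whatever arrives.

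A classical UAP is one vector, which is easy to apply once found. A quantum UAP acts on a space of exponential dimension, so it may exist without having a small circuit. Anil, Vinod, and Narayan (2024) met this issue in their QuGAP-U framework. They trained circuits to fool a classifier under a fidelity penalty and used about $d^2$ parameters. On MNIST these circuits still fell short of a freely optimized unitary. They hypothesized that higher dimension requires deeper generators.

Whether the attack is a threat at scale depends on this hypothesis. Our main contributions are:

- We prove that, if EFI pairs do not exist, every attack on an efficient task can be compressed to polynomial size at any constant accuracy. The compression preserves entanglement fidelity and a given convex Lipschitz loss. It uses ancillas and a perfectly classified state for each class (Theorem 1).
- We construct tasks with a high-fidelity unitary UAP that small generators cannot approach, and we find the exact fidelity thresholds of those generators. This holds unconditionally below $d^2/\log d$ gates, and for efficient tasks against polynomial size if EFI pairs exist (Theorem 2). Hence the assumption in Theorem 1 is necessary and sufficient (Theorem 3).
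- We show that finding a near-optimal attack under the average-fidelity constraint is NP-hard under quantum reductions, even if one layer of gates suffices (Theorem 4).

## Related Work

### Attacks on Quantum Classifiers

Gong and Deng (2022) studied universal unitary perturbations and generated them with one near-identity layer. Anil et al. replaced this restriction by a fidelity penalty and deep circuits. Weber et al. (2021) gave optimal per-sample robustness certificates, which do not depend on the adversary's resources. Dowling et al. (2024) gave evidence that chaotic classifiers resist universal attacks by products of single-qubit unitaries. Our lower bounds allow arbitrary gates, connectivity and ancillas.

### Robustness and Cryptography

Garg et al. (2020) obtained classical robustness from cryptographic assumptions. Brakerski, Canetti, and Qian (2023) introduced EFI pairs, which are equivalent to quantum commitments. Brakerski (2023) related them to black-hole decoding, and Bostanci et al. (2023) to Uhlmann transformations. We use the polarization theorem of Bostanci et al. (2024). We also use the pseudo-mixed states of Cavalar et al. (2025); see also Batra (2026).

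Several ideas below have precedents. Our hard tasks follow the principle of Aaronson, Atia, and Susskind (2020) that exchanging two branches of a superposition is as hard as detecting their coherence. Lemma 3 is a counting argument in the style of Knill (1995). Kulpe et al. (2025) used operator-algebraic limits of efficient strategies for compiled nonlocal games. Lemma 2 resembles the omnipredictor argument of Gopalan et al. (2022).

## Background

All objects are sequences indexed by $n$, which we usually suppress. Circuits are non-uniform and consist of arbitrary two-qubit gates. They may use ancillas initialized to $|0\rangle$, and their size is their number of gates. We write $\tau$ for the normalized trace.

**Tasks.** A task consists of a random pure state $\psi_x\in\mathbb C^d$, a label $y(x)\in\{0,\dots,k-1\}$, and a classifier given by a POVM $(M_c)$. The number $k$ is fixed. Put $\rho=\mathbb E|\psi_x\rangle\langle\psi_x|$.

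**Attacks.** An attack is a channel $\Phi$ with Kraus operators $K_i$. It produces class probabilities $q_c(x)=\langle\psi_x|\Phi^\dagger(M_c)|\psi_x\rangle$, and the prediction is $\arg\max_c q_c(x)$. The misclassification rate is the probability that the prediction differs from $y(x)$.

**Fidelity.** The average fidelity and the entanglement fidelity are
$$F(\Phi)=\mathbb E\sum_i|\langle\psi_x|K_i|\psi_x\rangle|^2,\qquad F_e(\Phi)=\sum_i|\operatorname{Tr}\rho K_i|^2\le F(\Phi).$$
Anil et al. report $F$. Near-identity attacks have high $F_e$: if $U=e^{iH}$ with $\|H\|\le\theta\le\pi/2$, then $F_e(U)\ge\cos^2\theta$.

**Adversarial Loss.** A *convex loss* is $\mathcal L(\Phi)=\mathbb E\,L_{y(x)}(q(x))$, where each $L_y:\mathbb R^k\to\mathbb R$ is convex, $\Lambda$-Lipschitz and independent of $n$. Examples are the probability of the correct label, hinge losses, and a Lipschitz smoothing of the targeted cross-entropy.

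**EFI Pairs.** An EFI pair consists of mixed states $\sigma_0,\sigma_1$ prepared by polynomial-size circuits, together with an infinite set of sizes $n$. Along this set, their trace distance tends to $1$ and every polynomial-size distinguisher has negligible advantage. We use the following polarization theorem.

**Fact 1** (Bostanci et al. 2024, Corollary 8.8). *For every constant $a>0$ there is a constant $b>0$ such that the following holds. Suppose that, along an infinite set of sizes, two efficiently preparable states have trace distance at least $a$ and every polynomial-size distinguisher eventually has advantage at most $b$. Then EFI pairs exist.*

Their reduction works one size at a time and introduces no quantum advice, so it applies in this form.

## Compressible UAPs

### Motivation

We cannot expect to implement a given attack efficiently, because it may perform arbitrary irrelevant computation. We instead replace it by its projection onto the efficient operators. If this projection changed anything that an efficiently preparable state can detect, that state would yield an EFI pair.

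### Existence of Small Generators

A task is *efficient* if it satisfies three assumptions.

**Assumption 1.** The seed $x$ is a uniform string of polynomial length, and $\psi_x$ has polynomially many qubits. Polynomial-size circuits compute $y(x)$ and implement $|x\rangle|0\rangle\mapsto|x\rangle|\psi_x\rangle$, restoring their ancillas.

**Assumption 2.** A polynomial-size circuit implements $(M_c)$.

**Assumption 3.** For each class $c$, a polynomial-size circuit prepares an *anchor*, meaning a state that gives outcome $c$ with certainty.

Assumption 3 is automatic if the classifier runs a unitary circuit on the data qubits and reads the label from some of them. For classifiers with private ancillas, it is an additional hypothesis.

For a register $X$, let $\mathcal E_0(X)$ consist of the operator sequences $\lambda\langle0|C_n|0\rangle$. Here $\lambda$ is a constant and $C_n$ is a polynomial-size circuit on $X$ and ancillas. Standard block-encoding arithmetic makes this a $*$-algebra (Gilyén et al. 2019). Its closure $\mathcal E(X)$ in the norm $\sup_n\|\cdot\|$ is a unital $C^*$-algebra.

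Let $R$ be the seed register, $A$ the data register, and $\Psi\propto\sum_x|x\rangle_R|\psi_x\rangle_A$ a unit vector. Fix a non-principal ultrafilter $\omega$ on $\mathbb N$. Bounded sequences of vectors on $RA$, modulo null sequences, form a Hilbert space with inner product $\lim_\omega\langle\cdot,\cdot\rangle$.

In this space, let $\mathcal K$ be the closure of $\mathcal E_0(RA)\Psi$. It is invariant under the self-adjoint algebra $\mathcal E(RA)$, so the projection $P_{\mathcal K}$ commutes with that algebra. For any bounded operator sequence $B$ on $A$, define
$$B^\flat=P_{\mathcal K}B|_{\mathcal K}.$$
This map is positive and unital, and it is a $*$-homomorphism on $\mathcal E(A)$. Let $\mathcal M$ be the weak closure of $\mathcal E(A)^\flat$, a von Neumann algebra.

**Lemma 1.** *For an efficient task, if EFI pairs do not exist, then $B^\flat\in\mathcal M$ for every bounded sequence $B$ on $A$.*

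*Proof sketch:* Otherwise a finite-rank functional separates $B^\flat$ from $\mathcal M$. Its positive and negative parts give efficient states that $B$ distinguishes and small circuits do not.

The next lemma transfers information about individual samples.

**Lemma 2.** *For an efficient task, let $N_c$ be bounded Hermitian sequences and let $N'_c\in\mathcal E(A)$ be Hermitian. Let $q(x)$ and $q'(x)$ be their vectors of expectations in $\psi_x$. For every convex loss,*
$$\lim_\omega\mathbb E\,[L_y(q'(x))-L_y(q(x))]\le\Lambda\sum_c\|(N_c'^\flat-N_c^\flat)\Psi\|.$$

*Proof sketch:* The gradient of the loss at $q'(x)$ is an efficient function of $x$. Weighting $\Psi$ by it gives a vector in $\mathcal K$.

**Theorem 1.** *Suppose that EFI pairs do not exist. Fix an efficient task, a convex loss and a constant $\delta>0$. The following hold for all large $n$.*

1. *For every sequence of attacks $\Phi$, of any size, there are polynomial-size circuits $\Phi'$ with*
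$$F_e(\Phi')\ge F_e(\Phi)-\delta,\qquad \mathcal L(\Phi')\le\mathcal L(\Phi)+\delta.$$
2. *For every constant $\theta$ and Hermitian sequence $H$ with $\|H\|\le\theta$, polynomial-size circuits implement, within $\delta$, a unitary $e^{iH'}$ with*
$$\|H'\|\le\theta,\qquad \mathcal L(e^{iH'})\le\mathcal L(e^{iH})+2\Lambda\sqrt k\,\theta^2+\delta.$$

*Proof sketch:* Apply $\flat$ to the operators $\Phi^\dagger(M_c)$ and to the Kraus operator that carries the fidelity. The results still define an attack. Kaplansky's density theorem approximates it by an efficient one.

This also controls misclassification rates. Suppose that $\Phi$ makes a wrong label $t(y)$ win by a constant margin $\mu$ on every sample. Apply Theorem 1 with accuracy $\delta\mu$ and
$$L_y(q)=\Big(\max_{c\ne t(y)}q_c-q_{t(y)}+\mu\Big)_+.$$
The resulting polynomial-size generator has misclassification rate at least $1-\delta$.

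## Incompressible UAPs

### Motivation

We seek data whose coherence permits a cheap attack but is invisible to small circuits. Let $Z$ be a traceless Hermitian involution, and let $u$ be a random unit vector with $\langle u|Z|u\rangle=0$. We call $(u,Z)$ *camouflaged* against a class of circuit sequences if:

- **(C1)** For some projectors $P$, both $\mathbb E\|Pu-u\|^2$ and $\mathbb E\|PZu\|^2$ tend to $0$.
- **(C2)** For every circuit sequence $V$ in the class, its Kraus operators $A_i=\langle i|V|0\rangle$ satisfy $\mathbb E\sum_i|\langle u|A_i|u\rangle-\tau(A_i)|^2\to0$.

### Existence of Hard Tasks

**Lemma 3.** *Let $d=2^n$ and $G=o(d^2/\log d)$. There is a family camouflaged against circuits of size $G$, where $Z$ is the Pauli $Z$ on one qubit.*

*Proof sketch:* Draw $u$ from the graph of a fixed Haar-random unitary. Concentration at rate $e^{-\Omega(d^2)}$ outweighs the number of small circuits.

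**Lemma 4.** *If EFI pairs exist, there is a family camouflaged against all polynomial-size circuits, with limits taken along the EFI pair's set of sizes. Moreover, $u$ is preparable as in Assumption 1, and $Z$ has a polynomial-size circuit and efficiently preparable eigenvectors of both signs.*

*Proof sketch:* Start from a state that looks maximally mixed but is concentrated on a small subspace. Superpose its pure components with hashed signs.

Fix a margin $\gamma=\sin2\beta$ with $0<\beta<\pi/4$. For a uniform label $y\in\{0,1\}$, define
$$\psi=\cos\beta\,u+(-1)^y\sin\beta\,Zu,\qquad M_y=\tfrac12\big(I+(-1)^yZ\big).\tag{1}$$
Every sample receives its correct label with probability $p=(1+\gamma)/2$. Put $\kappa=(1+\gamma)^{-1/2}$ and
$$F_*(\gamma)=\tfrac12\big[(p\kappa+1-p)^2+(p+(1-p)\kappa)^2\big]=1-\gamma/2+O(\gamma^2).$$

**Theorem 2.** *Build the task (1) in either of the following settings.*

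- *Fix $G=o(d^2/\log d)$, use Lemma 3 with size $2G+3$, and call circuits of size at most $G$ small.*
- *Assume that EFI pairs exist, use Lemma 4, and call polynomial-size circuits small. The task is then efficient, and limits are taken along the EFI pair's set of sizes.*

*Then:*

1. *Some unitary attack has misclassification rate tending to $1$, mean correct-label probability tending to $1-p$, and $F,F_e\to1-\gamma^2$.*
2. *Small circuits with misclassification rate bounded away from $0$ have $\limsup F\le F_*(\gamma)$.*
3. *If these circuits are unital, in particular if they use no ancillas, then $\limsup F\le1/2$.*

*Neither bound in parts 2 and 3 can be lowered.*

*Proof sketch:* The reflection $2P-I$ exchanges the classes. A small circuit behaves on almost every sample as it does on the incoherent state $(I\pm\gamma Z)/d$.

The attack in part 1 is optimal even among sample-specific attacks with the same effect. Indeed, changing an outcome probability from $p$ to $1-p$ leaves fidelity at most $4p(1-p)=1-\gamma^2$. For $\gamma=0.1$, the three fidelities are:

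| Attack | Limiting fidelity |
|---|---|
| The reflection, misclassifying almost all samples | $0.99$ |
| Best small circuit misclassifying a constant fraction | $\approx0.954$ |
| Best small ancilla-free circuit doing so | $0.5$ |

Every unitary can be built from $O(d^2)$ gates (Shende, Bullock, and Markov 2005). Thus the gate count suggested by Anil et al. is correct in the worst case, up to a logarithmic factor. For efficient tasks we obtain an equivalence.

**Theorem 3.** *The conclusion of Theorem 1(1) holds for all efficient tasks, convex losses and constants $\delta>0$ if and only if EFI pairs do not exist.*

### Average Fidelity

The lower bounds in Theorem 2 use $F$, whereas Theorem 1 uses $F_e$. Average fidelity lets an attack attach a different phase to each sample at no cost. These phases can encode a hard problem.

**Theorem 4.** *Let $\gamma=10^{-5}$. The following problem is NP-hard under quantum polynomial-time reductions. The input is the circuits of an efficient task of the form (1). It is promised that one layer of Pauli $Z$ gates has $F\ge1-\gamma^2$ and lowers every correct-label probability to at most $(1-0.98\gamma)/2$. The output is any circuit with $F\ge1-\gamma$ and mean correct-label probability at most $(1-0.9\gamma)/2$.*

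*Proof sketch:* The classifier encodes linear equations over $\mathbb F_2$. Sampling the Pauli error of any successful attack gives an assignment that satisfies most of them.

## Discussion and Conclusion

High dimension can force nearly $d^2$ gates. For efficient tasks under an entanglement-fidelity budget, superpolynomial generators are sometimes necessary exactly when EFI pairs exist. In that case, hardness provides robustness even when the classifier and the data-generating circuit are public.

Theorem 1 is an existence theorem at constant accuracy. It gives neither a training algorithm nor an explicit exponent, and it does not cover non-convex losses or average fidelity. The hard tasks are constructed ones, so we make no claim about MNIST or Ising ground states. It remains open whether natural quantum data can be camouflaged.

## Ethics Statement

These results are theoretical and give no deployable attack. They indicate which robustness claims about quantum classifiers require a cryptographic assumption.

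# Technical Appendix

## Theoretical Proofs

### Lemma 1

It suffices to treat Hermitian $B$ with $\|B\|\le1$. Suppose that $B^\flat\notin\mathcal M$. Hahn–Banach separation in the weak operator topology gives a finite-rank operator $D$ on $\mathcal K$ with
$$\operatorname{Tr}(DT)=0\quad(T\in\mathcal M),\qquad \operatorname{Tr}(DB^\flat)=1.$$
Since $\mathcal M$ is self-adjoint, we may replace $D$ by $(D+D^\dagger)/2$. Since $I\in\mathcal M$, it is traceless. Hence $D$ is a positive multiple of $D_0-D_1$ for two finite-rank density operators. Define $a>0$ by $\operatorname{Tr}((D_0-D_1)B^\flat)=4a$. Take $b$ from Fact 1 and put $\eta=\min(a,b)/10$.

Approximate each unit vector in the spectral decompositions of $D_0,D_1$, within $\eta$, by a unit vector $C\Psi$ with $C\in\mathcal E_0(RA)$. For $\omega$-almost all $n$, postselection prepares the normalization of $C_n\Psi_n$ with probability bounded below by a constant. Trying $n$ times makes the failure probability vanish.

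Mix these preparations with the spectral weights and discard $R$. This gives polynomial-size preparable states $\sigma_0,\sigma_1$ such that every bounded sequence $T$ on $A$ satisfies
$$\Big|\lim_\omega\operatorname{Tr}(T\sigma_i)-\operatorname{Tr}(D_iT^\flat)\Big|\le2\eta\|T\|.$$
Taking $T=B$ shows that their limiting trace distance is at least $2a-2\eta>a$. The acceptance operator of a polynomial-size distinguisher lies in $\mathcal E_0(A)$, so its limiting advantage is at most $4\eta<b$.

For each integer $j$, apply this to an optimal distinguisher of size $n^j$. The set of $n$ where the trace distance exceeds $a$ and this advantage is below $b$ belongs to $\omega$, and is therefore infinite. Choose $n_1<n_2<\cdots$ with $n_j$ in the $j$th set. The hypothesis of Fact 1 holds along $\{n_j\}$. Thus EFI pairs exist, a contradiction. ∎

### Lemma 2

Mollification approximates $L_y$ uniformly and preserves convexity and the Lipschitz bound. We may therefore assume that $L_y$ is continuously differentiable.

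The diagonal operator $\sum_xq'_c(x)|x\rangle\langle x|$ lies in $\mathcal E(R)$. To see this, prepare $\psi_x$ in ancillas, apply $N'_c$, undo the preparation, and project the ancillas onto zero. The label indicators also lie in $\mathcal E(R)$. By continuous functional calculus, so does
$$g_c=\sum_x\partial_cL_{y(x)}(q'(x))\,|x\rangle\langle x|,$$
and $\|g_c\|\le\Lambda$. Convexity gives
$$\mathbb E[L_y(q')-L_y(q)]\le\sum_c\langle g_c\Psi,(N'_c-N_c)\Psi\rangle.$$
As $g_c\Psi\in\mathcal K$, inserting $P_{\mathcal K}$ leaves the limit of each inner product unchanged. Cauchy–Schwarz finishes the proof. ∎

### Theorem 1

We use two standard results.

- **Kaplansky density** (Takesaki 1979, Theorem II.4.8). The unit ball of a unital $C^*$-algebra of operators is strong-$*$ dense in the unit ball of its weak closure. The same holds for the self-adjoint parts.
- **Hamiltonian simulation** (Gilyén et al. 2019). A block-encoding of a Hermitian $H$ with constant normalization yields a circuit for $e^{iH}$ to any constant accuracy, with constantly many uses. By norm approximation, this gives polynomial-size circuits for every Hermitian $H\in\mathcal E$.

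Suppose that either part fails. Then there are $n_1<n_2<\cdots$ such that no circuit of size $n_j^j$ works at $n_j$. Choose $\omega$ containing $\{n_j\}$. It suffices to construct one polynomial-size family that works for $\omega$-almost all $n$.

**Part 1.** Mix the Kraus operators of $\Phi$ by a unitary so that one of them, $K$, has $\operatorname{Tr}\rho K=\sqrt{F_e(\Phi)}$. Put $N_c=\Phi^\dagger(M_c)$. Then $N_c\ge K^\dagger M_cK$. Since $P_{\mathcal K}$ commutes with $M_c\ge0$,
$$N_c^\flat\ge(K^\dagger M_cK)^\flat\ge(K^\flat)^\dagger M_c^\flat K^\flat.$$
By Lemma 1, $\mathcal M$ contains $K^\flat$ and
$$J_c=\big(N_c^\flat-(K^\flat)^\dagger M_c^\flat K^\flat\big)^{1/2}.$$
Both $(N_c)$ and $(M_c)$ sum to $I$. Hence the column $W=(K^\flat,J_0,\dots,J_{k-1})^{\mathsf T}$ satisfies $W^\dagger W=I$.

Apply Kaplansky density to the $(k+1)\times(k+1)$ matrices over $\mathcal E(A)^\flat$. Contractions lift to contractions through surjective $*$-homomorphisms. We obtain a net of columns
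$$W'=(K',J'_0,\dots,J'_{k-1})^{\mathsf T}$$
over $\mathcal E(A)$, with $W'^\dagger W'\le I$ and $W'^\flat\to W$ strong-$*$. Append the entry $J'_\infty=(I-W'^\dagger W')^{1/2}\in\mathcal E(A)$. Then $J_\infty'^\flat\to0$ strongly.

Define $\Phi'$ by applying the instrument with these $k+2$ Kraus operators. On the outcome belonging to $J'_c$ with $0\le c<k$, replace the data by the anchor of class $c$. Otherwise keep the data. Then
$$N'_c:=\Phi'^\dagger(M_c)=K'^\dagger M_cK'+J_c'^\dagger J'_c+J'_\infty M_cJ'_\infty\in\mathcal E(A).$$
Multiplication is strongly continuous on bounded sets, so $N_c'^\flat\to N_c^\flat$ strongly. Moreover,
$$\lim_\omega F_e(\Phi')\ge|\langle\Psi,K'^\flat\Psi\rangle|^2\longrightarrow\lim_\omega F_e(\Phi).$$
By Lemma 2, some fixed member of the net satisfies both required inequalities in the $\omega$-limit, with error at most $\delta/3$.

It remains to implement this member. Write its $k+2$ Kraus operators as $W'_i$. Use a constant-size flag register with an extra basis state $|\bot\rangle$, and set
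$$X=\sum_i|i\rangle\langle\bot|\otimes W'_i.$$
We have $X^2=0$ and $X^\dagger X=|\bot\rangle\langle\bot|\otimes I$. Therefore
$$e^{\frac\pi2(X-X^\dagger)}|\bot\rangle|\psi\rangle=\sum_i|i\rangle W'_i|\psi\rangle.$$
Hamiltonian simulation and Assumption 3 now implement $\Phi'$ in polynomial size, to any constant diamond-norm error. A small enough error changes $F_e$ and $\mathcal L$ by at most $\delta/3$.

**Part 2.** Lemma 1 and Kaplansky density give Hermitian $H'\in\mathcal E(A)$ with $\|H'\|\le\theta$ and $H'^\flat\to H^\flat$ strongly. Apply Lemma 2 to
$$N_c=M_c+i[M_c,H],\qquad N'_c=M_c+i[M_c,H'].$$
Its right side tends to zero along the net. Since $\|M_c-I/2\|\le1/2$, Taylor's theorem gives
$$\|e^{-iH}M_ce^{iH}-N_c\|\le\tfrac12\|[H,[H,M_c]]\|\le\theta^2,$$
and likewise for $H'$. Each remainder changes the loss by at most $\Lambda\sqrt k\,\theta^2$. Fix a sufficiently accurate $H'$ and apply Hamiltonian simulation. ∎

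### Lemma 3

Put $N=d/2$. For $T\in U(N)$ and a Haar-random unit vector $v\in\mathbb C^N$, let
$$u=\frac{|0\rangle v+|1\rangle Tv}{\sqrt2},\qquad S=|1\rangle\langle0|\otimes T+|0\rangle\langle1|\otimes T^\dagger,\qquad P=\frac{I+S}2.$$
Let $Z$ act on the first qubit. Then $Pu=u$ and $PZu=0$, which gives $\langle u|Z|u\rangle=0$ and (C1).

The vector $u$ is Haar distributed in the range of $P$, and its average state is $(I+S)/d$. For any Kraus operators $A_i$, the Haar second-moment formula gives
$$\mathbb E\sum_i|\langle u|A_i|u\rangle-\tau(A_i)-\tau(A_iS)|^2\le\frac{\sum_i\|PA_iP\|_2^2}{N(N+1)}\le\frac1N.$$
It remains to choose $T$ so that $h(T)=(\sum_i|\tau(A_iS)|^2)^{1/2}$ is small for all circuits of size $G$.

Fix a circuit. Since $\sum_i\tau(A_i^\dagger A_i)=1$, Cauchy–Schwarz shows that $h$ is $\sqrt{2/d}$-Lipschitz in Hilbert–Schmidt norm. For Haar-random $T$, we have $\mathbb E|\operatorname{Tr}(A_iS)|^2\le\|A_i\|_2^2/N$. Hence $\mathbb Eh^2\le2/d^2$.

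An $\ell$-Lipschitz function on $U(N)$ exceeds its mean by $t$ with probability at most $e^{-cNt^2/\ell^2}$, for an absolute $c>0$ (Meckes and Meckes 2013). Thus
$$\Pr[h>\sqrt2/d+t]\le e^{-cd^2t^2/4}.$$

A circuit with $G$ gates touches at most $2G$ ancillas. Count the wirings and approximate each gate within $t/G$. This gives a $t$-net in operator norm of size
$$\exp\big(O(G\log((n+G)/t))\big),$$
which is $e^{o(d^2)}$ for fixed $t$. Changing a circuit by $t$ changes $h$ by at most $t$. For large $n$, a union bound gives one $T$ with $h\le\sqrt2/d+2t$ for all these circuits. Letting $t\to0$ slowly proves (C2). ∎

### Lemma 4

All limits are along the EFI pair's set of sizes.

**Step 1: a pseudo-mixed state.** We follow Cavalar et al. (2025), and include the argument to match our conventions. Let $\sigma_0,\sigma_1$ have $m_0-1$ qubits, and put
$$\alpha=\tfrac12\sum_b|b\rangle\langle b|\otimes\sigma_b,\qquad \alpha'=\tfrac I2\otimes\tfrac{\sigma_0+\sigma_1}2.$$
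Polynomially many copies of these states are computationally indistinguishable, by a hybrid argument. Let $s$ be the entropy of $\alpha$ in bits. By the Holevo bound, $\alpha'$ eventually has entropy at least $s+1/2$.

Take $t=nm_0^2$ copies, on $N=tm_0$ qubits. The logarithm of an eigenvalue sampled from an $m_0$-qubit state has variance $O(m_0^2)$. Chebyshev's inequality gives two conclusions:

- The state $\alpha^{\otimes t}$ has weight $1-o(1)$ on a subspace of dimension at most $2^{t(s+0.1)}$.
- The state $\alpha'^{\otimes t}$ is $o(1)$-close to a subnormalized state $X$ with $\|X\|\le2^{-t(s+0.4)}$.

Put $r=\lfloor N-t(s+0.25)\rfloor$. Choose a pairwise independent function $h$ from $r$-bit keys to $N$-qubit Pauli strings. Apply $h(e)$ for a uniform key $e$, and output the state together with the uniform seed of $h$. Pairwise independence gives
$$\mathbb E_h\Big\|2^{-r}\sum_eh(e)Xh(e)-2^{-N}\operatorname{Tr}(X)I\Big\|_1\le\big(2^{N-r}\operatorname{Tr}X^2\big)^{1/2}=o(1).$$

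Let $\chi$ be the output on $\alpha^{\otimes t}$. Every polynomial-size circuit therefore has advantage $o(1)$ in distinguishing $\chi$ from the maximally mixed state. On the other hand, take for each $h$ the span of the $2^r$ images of the small subspace. This gives a projector $P'$ with
$$\operatorname{Tr}(P'\chi)\to1,\qquad \tau(P')\le2^{-0.15t}.$$

Purify the preparation of $\chi$ and apply a uniform Pauli string, indexed by $e$, to the purifying register. The resulting pure states $\phi_e$ are efficiently preparable from $e$. Their average is $\chi$ tensored with a maximally mixed state. Rename this average $\chi$, extend $P'$ by the identity, and let $m\ge n$ be the new number of qubits.

**Step 2: the family.** Let $a\in\{0,1\}$, and let $Q$ range over the $4^m$ Hermitian Pauli strings. The seed specifies two independent functions with uniform values. The function $f$ maps pairs $(a,Q)$ to bits and is 4-wise independent. The function $g$ maps $Q$ to indices $e$ and is pairwise independent. With $J=2\cdot4^m$, put
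$$u=J^{-1/2}\sum_{a,Q}(-1)^{f(a,Q)}|a,Q\rangle|\phi_{g(Q)}\rangle,\qquad Z=\sum_{a,Q}(-1)^a|a,Q\rangle\langle a,Q|\otimes Q.$$
Both have polynomial-size circuits, and choosing $Q=I$ gives eigenvectors of $Z$ of either sign. Summing over $a$ shows that $\tau(Z)=0$ and $\langle u|Z|u\rangle=0$.

The average state is $\bar\rho=(I/J)\otimes\chi$. With $P=I\otimes P'$, we have $\mathbb E\|Pu\|^2\to1$ and
$$\mathbb E\|PZu\|^2=\mathbb E_Q\operatorname{Tr}(P'Q\chi Q)=\tau(P')\to0.$$
This proves (C1).

**Step 3: concentration.** Write $j=(a,Q)$ and $w_j=|j\rangle|\phi_{g(Q)}\rangle$. These vectors are orthonormal. Expand the vector $(\langle u|A_i|u\rangle)_i$ over pairs $j,j'$.

The diagonal part is an average of $4^m$ pairwise independent vectors of norm at most one. Its mean is $(\operatorname{Tr}\bar\rho A_i)_i$, and its variance is at most $4^{-m}$. Given $g$, the off-diagonal part has mean zero. By 4-wise independence, its expected squared norm is at most
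$$2J^{-2}\sum_{i,j,j'}|\langle w_j|A_i|w_{j'}\rangle|^2\le2/J.$$

**Step 4: the mean.** Put $\Delta=\bar\rho-I/d$. Let $V_1,V_2$ be the circuit $V$ acting on two different data registers with the same ancillas. Then
$$Y:=\langle0|V_2^\dagger V_1|0\rangle=\sum_iA_i\otimes A_i^\dagger,$$
and
$$\sum_i|\operatorname{Tr}A_i\Delta|^2=\operatorname{Tr}Y(\Delta\otimes\bar\rho)-\operatorname{Tr}Y(\Delta\otimes I/d).$$
Both states in the second register are efficiently preparable. Hadamard tests therefore bound each term by a constant times the advantage of a polynomial-size distinguisher between $\bar\rho$ and $I/d$. Both terms are $o(1)$. With Step 3, this proves (C2). ∎

### Theorem 2

**Efficiency in the second setting.** Prepare $u$ and apply $e^{i(-1)^y\beta Z}$. Then apply the phase $i$ to the component along $u$, using the preparation circuit and its inverse. The result is $i\psi$. Lemma 4 supplies the measurement and the anchors.

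**Part 1.** By (C1), the unitary $2P-I$ maps $\psi$ to
$$\cos\beta\,u-(-1)^y\sin\beta\,Zu$$
with mean-square error $o(1)$. This state has correct-label probability $1-p$. Its inner product with $\psi$ is $\cos2\beta$, independently of the sample. The claims follow.

**Parts 2 and 3.** Let a small circuit $V$ implement $\Phi$, with Kraus operators $K_i$. Define
$$t_y=2\tau(M_y\Phi^\dagger(M_y))\in[0,1],\qquad v_y=(2\tau(M_yK_i))_i.$$
Cauchy–Schwarz on the range of the projector $M_y$ gives $\|v_y\|^2\le t_y$.

Apply (C2) to $Z^aVZ^b$ and $Z^aV^\dagger ZVZ^b$ for $a,b\in\{0,1\}$. The second circuit has $Z^a\Phi^\dagger(Z)Z^b$ as one Kraus operator. Also,
$$(\cos\beta\,I+(-1)^y\sin\beta\,Z)^2=2pM_y+2(1-p)M_{1-y}.$$
Hence, on class $y$ and with mean-square error $o(1)$,
$$(\langle\psi|K_i|\psi\rangle)_i=pv_y+(1-p)v_{1-y},\qquad q_y=pt_y+(1-p)(1-t_{1-y}).\tag{2}$$
In particular,
$$F\le\tfrac12\sum_y\big(p\sqrt{t_y}+(1-p)\sqrt{t_{1-y}}\big)^2+o(1).\tag{3}$$

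Suppose that the misclassification rate is bounded away from zero. By Chebyshev's inequality, for at least one $y$ the expression for $q_y$ in (2) is at most $1/2+o(1)$. Thus $t_y\le1/(2p)+o(1)=\kappa^2+o(1)$. Substituting this and $t_{1-y}\le1$ in (3) proves part 2.

If $\Phi$ is unital, then $\tau(\Phi^\dagger(M_0))=1/2$, which gives $t_0=t_1=t$. The expression for $q_y$ becomes $1/2+\gamma(t-1/2)$. Therefore $t\le1/2+o(1)$, and (3) proves part 3.

**Tightness.** For $\kappa'<\kappa$, use the Kraus operators $\kappa'M_0+M_1$ and $\sqrt{1-\kappa'^2}\,M_0$. After the second outcome, prepare a state in the range of $M_1$. This misclassifies all of class $0$. The first Kraus operator alone contributes a fidelity that tends to $F_*(\gamma)$ as $\kappa'\uparrow\kappa$.

In both constructions, a single-qubit Pauli $X$ anticommutes with $Z$. By (2), the attack $e^{i\varphi X}$ has $t=\cos^2\varphi$ and $F\to\cos^2\varphi$. For $\varphi$ slightly above $\pi/4$, it misclassifies almost all samples. In the first setting, each of these two attacks is a single gate. ∎

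### Theorem 3

One direction is Theorem 1. For the other, assume that EFI pairs exist. Take the efficient task of Theorem 2 with $\gamma=0.1$, the loss $L_y(q)=q_y$, and $\delta=0.01$.

The reflection has $F_e\to0.99$ and $\mathcal L\to0.45$. A matching polynomial-size circuit would have $F\ge0.98-o(1)$ and $\mathcal L\le0.46+o(1)$. Correctly classified samples have $q_y\ge1/2$, so its misclassification rate would be at least $0.08-o(1)$. This contradicts Theorem 2, because $F_*(0.1)<0.955$. ∎

### Theorem 4

Håstad (2001) proved that it is NP-hard to distinguish $0.99$-satisfiable systems of three-variable linear equations over $\mathbb F_2$ from systems that are at most $0.51$-satisfiable.

Introduce a variable $w_0$, and replace each equation $\langle a,w\rangle=b$ by $\langle a,w\rangle+(1+b)w_0=1$. Add copies of $w_0=1$ until the number of equations is a power of two, between two and four times the original number. The equations now have the form $\langle a_j,w\rangle=1$ with $a_j\ne0$. Let $\operatorname{sat}(w)$ be the fraction satisfied by $w$. It is NP-hard to distinguish $\max\operatorname{sat}\ge0.99$ from $\max\operatorname{sat}\le0.88$.

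Use a variable register and an index register. Let $u$ be a random product state. Each variable qubit is uniform in $\{|0\rangle,|1\rangle\}$, and each index qubit is uniform in $\{|\pm\rangle,|\pm i\rangle\}$. In (1), use the involution
$$O=\sum_jX^{a_j}\otimes|j\rangle\langle j|$$
in place of $Z$. It is traceless and $\langle u|O|u\rangle=0$. The samples are prepared as in Theorem 2, and an equation $w_0=1$ supplies anchors.

**Completeness.** Let $S_w$ apply Pauli $Z$ to the variable qubits where $w$ is $1$. Every index has the same weight in $u$. Direct calculation therefore gives
$$|\langle\psi|S_w|\psi\rangle|\ge\cos2\beta,\qquad q_y=\tfrac12\big(1+\gamma(1-2\operatorname{sat}(w))\big).$$
So $\operatorname{sat}(w)\ge0.99$ implies the promise.

**Extraction.** Let $\Phi$ be a valid output. Its mean correct-label probability is $(1+\gamma r)/2$, where
$$r=\sum_i\tau(K_i^\dagger OK_iO)\le-0.9.$$
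Measuring its Choi state in the Bell basis returns the Pauli string $Q$ with probability $\pi(Q)=\sum_i|\tau(QK_i)|^2$. Let $\nu$ be the probability that $Q$ is not of the form $S_w$.

The distribution of $u$ is Pauli invariant. Hence the average fidelity of $\Phi$ on $u$ is
$$\sum_Q\pi(Q)\,\mathbb E|\langle u|Q|u\rangle|^2\le1-\nu/2.$$
The trace distance between $u$ and $\psi$ is $\sin\beta\le\gamma$, so the two average fidelities differ by at most $2\gamma$. Since $F\ge1-\gamma$, we get $\nu\le6\gamma$.

Project each $K_i$ onto the span of the $S_w$. The discarded parts have total squared norm $\nu$ with respect to $\tau$. By Cauchy–Schwarz, this changes the expression for $r$ by at most $2\sqrt\nu$. Since
$$\tau(S_wOS_{w'}O)=\delta_{ww'}(1-2\operatorname{sat}(w)),$$
we obtain
$$\sum_w\pi(S_w)\operatorname{sat}(w)\ge\tfrac12(1-\nu-r-2\sqrt\nu)>0.94.$$
One Bell measurement thus returns an assignment with $\operatorname{sat}(w)>0.88$ with probability at least $1/2$. This can be checked classically, and repetition decides the NP-hard problem. ∎

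**Remark.** The system can instead be drawn from an efficiently samplable distribution of $0.99$-satisfiable systems and written into extra qubits of the sample. Averaging the calculation above shows that a version of Theorem 1 for $F$ would give polynomial-size circuits that satisfy a $0.9$ fraction of the equations on average. To our knowledge, this is not known to follow from the absence of EFI pairs.
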